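# BEYOND STATIONARITY IN ENSEMBLE DENSITY FUNCTIONAL THEORY: GAP-FREE COMPLEXITY OF THE PROXIMAL GRADIENT METHOD WITH SAFEGUARDED STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal gradient method of Ulbrich, Wen, Yang, Klöckner and Lu minimizes the finite-temperature Kohn-Sham energy over $p$ orbitals in a basis of size $n$. Its accumulation points are stationary, but a stationary point may omit occupied states. We prove global bounds that exclude this behavior without a spectral gap. We assume that the Hamiltonian is Hölder continuous, that the step sizes lie in an explicit safeguard interval, and, if $p<n$, that the orthogonal complement of the initial orbitals has high energy. For nonconvex functionals, the self-consistency gap of the untruncated model falls below $\varepsilon$ within $O(1/\varepsilon)$ iterations if that energy is at least of order $\varepsilon^{-2}$. For convex and mildly nonconvex functionals, the free energy converges linearly to its global minimum, up to an error that is exponentially small in that energy. The leading exponent of this error is optimal. For the planewave Hartree model on a fixed cell, $\mathrm{polylog}(n)+O(\ln^{3/2}(1/\varepsilon))$ orbitals suffice for accuracy $\varepsilon$.

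**Key words.** ensemble density functional theory, proximal gradient method, global optimality, linear convergence, low-rank factorization

**AMS subject classifications.** 15A18, 65K10, 65F15, 90C26, 90C30

## 1. Introduction.

Ensemble density functional theory (EDFT) describes a metallic system by a density matrix with fractional occupation numbers. At a positive temperature $\alpha$, the equilibrium density matrix has full rank $n$, whereas a computation can usually afford only $p\ll n$ orbitals. This truncation is nonconvex even when the free energy is convex. For noninteracting electrons, any $p$ orthonormal eigenvectors of the Hamiltonian support a stationary point, whether or not they are the lowest ones.

One class of methods avoids this difficulty by evaluating the Fermi-Dirac function of the full Hamiltonian at each iteration. Liu et al. [12] prove linear convergence of damped potential mixing without a gap, under a condition on the exchange-correlation term. Cai and Lindsey [4] obtain nearly discretization-independent bounds for stochastic mirror descent on the Hartree model.

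Direct minimization methods have cheaper iterations and weaker guarantees. Ulbrich, Wen, Yang, Klöckner and Lu [15] write the density matrix as $ZZ^*$ and propose a nonmonotone proximal gradient (NPG) method. Their main result, Theorem 3.8, is that every accumulation point is stationary. Dai et al. [6] prove global convergence, in the first-order sense, of a conjugate gradient method. For the line search used in [15], the general theory now provides rates for the stationarity residual [8], as well as convergence of the whole sequence, with rates, under the Kurdyka-Łojasiewicz property [10, 14]. These results do not say which stationary point is reached. The linear rates in [5] for direct minimization and in [3] for factored gradient descent are local.

In this paper, we bound the errors of the NPG iterates with respect to the *untruncated* model. We require a Hölder condition on the Hamiltonian and a safeguard on the step sizes (Assumptions 3.1 and 3.2). Let $\alpha\Lambda_0$ be the lowest energy of a state orthogonal to the initial orbitals, with $\Lambda_0=\infty$ if $p=n$. For a convex energy, Theorem 3.9 gives

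$$\mathcal M(Z^k)-F_*\le\alpha\max\Big\{\exp\Big(P-\frac{c\,\alpha\tau_{\min}k}{w^3}\Big),\ \exp\Big(P\sqrt{1+\Lambda_0}-\Lambda_0\Big)\Big\}.$$

Here $\mathcal M$ is the free energy, $F_*$ is its minimum over density matrices of all ranks, and $\tau_{\min}$ is the smallest allowed step. The number $w$ bounds the occupied bandwidth in units of $\alpha$ and a logarithm of the problem size, and $P$ is polynomial in the data. The initial point need not be close to a solution. Without convexity, the same theorem gives an $\varepsilon$-self-consistent iterate in $O(1/\varepsilon)$ iterations if $\Lambda_0\ge P/\varepsilon^2$. We are not aware of earlier bounds of either kind for an orbital gradient method in EDFT.

The safeguard excludes long Barzilai-Borwein (BB) steps, which are allowed in [15], and it makes the iteration monotone. It can be lifted after the desired accuracy is reached. We show by examples that the estimate above fails if the upper bound on the steps or the dependence on $\Lambda_0$ is removed.

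The proof builds on two known ideas. For birth-death flows of probability densities, a lower bound on the ratio to equilibrium yields exponential convergence [11, 13]. In backward uniqueness for parabolic equations, one controls a Dirichlet quotient by completing a square [1, 2]. Our density matrices are rank deficient and do not commute with the Hamiltonian $H$. We therefore replace the density ratio by matrix inequalities $ZZ^*\succeq t(bI-H)$ and show that the proximal step propagates them.

Section 2 recalls the model. The method and its analysis are given in Section 3. Section 4 treats planewave discretizations and the sharpness of the result.

### 1.1. Notation and Preliminaries.

The eigenvalues $\lambda_j(H)$ of a Hermitian matrix are listed in increasing order. In matrix expressions, a scalar $b$ stands for $bI$. We write $a_+=\max\{a,0\}$ and use the inner product $\mathrm{Re}\,\mathrm{tr}(X^*Y)$. The phrase "$H\ge b$ on $\mathcal V$" means that $x^*Hx\ge b\|x\|^2$ for all $x\in\mathcal V$. We use two standard facts [9]: $0\preceq X\preceq Y$ implies $X^{1/2}\preceq Y^{1/2}$, and $X\mapsto\mathrm{tr}\,\phi(X)$ is convex if $\phi$ is convex.

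## 2. Preliminaries.

### 2.1. The EDFT Model.

Let $1\le p_e<p\le n$ be integers, and define

$$\mathcal D=\{D\in\mathbb C^{n\times n}:0\preceq D\preceq I,\ \mathrm{tr}\,D=p_e\},\qquad \mathcal B=\{Z\in\mathbb C^{n\times p}:ZZ^*\in\mathcal D\}.$$

The energy $\hat E$ is continuously differentiable on the positive semidefinite matrices. The standard example is

$$\hat E(D)=\mathrm{tr}(AD)+\tfrac12\rho^\top V_C\rho+\sum_i\epsilon_{xc}(\rho_i),\qquad\rho=\mathrm{diag}(D),\tag{2.1}$$

where $A$ contains the kinetic and ionic terms and $V_C\succeq0$ is the Coulomb matrix. With $s(f)=f\ln f+(1-f)\ln(1-f)$, the free energy and its minimum are

$$F(D)=\hat E(D)+\alpha\,\mathrm{tr}\,s(D),\qquad F_*=\min_{\mathcal D}F.$$

The model of [15] is

$$\min_{Z\in\mathcal B}\ \mathcal M(Z):=F(ZZ^*).\tag{2.2}$$

Its optimal value is at least $F_*$, so a bound on $\mathcal M(Z)-F_*$ also bounds the global error in (2.2). Put $E(Z)=\hat E(ZZ^*)$ and $H(Z)=\nabla\hat E(ZZ^*)$. Then $\nabla E(Z)=2H(Z)Z$.

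### 2.2. The Self-Consistency Gap.

For $Z\in\mathcal B$ and $D=ZZ^*$, let

$$\Gamma(Z)=\max_{D'\in\mathcal D}\big\{\mathrm{tr}(H(Z)(D-D'))+\alpha\,\mathrm{tr}\,s(D)-\alpha\,\mathrm{tr}\,s(D')\big\}.$$

This is the difference between the Kohn-Sham and Harris-Foulkes free energies. The maximizer is the Fermi-Dirac matrix $D_{FD}$ of $H(Z)$ with trace $p_e$. Since $s''\ge4$, we have $\Gamma(Z)\ge2\alpha\|D-D_{FD}\|_F^2$. Unlike the stationarity residual of (2.2), the gap therefore detects a missing occupied state.

LEMMA 2.1. *Suppose that $\hat E+\frac\beta2\|\cdot\|_F^2$ is convex on $\mathcal D$ for some $0\le\beta<4\alpha$. Then, with $\kappa=4\alpha/(4\alpha-\beta)$, every $Z\in\mathcal B$ satisfies*

$$\mathcal M(Z)-F_*\le\kappa\,\Gamma(Z).\tag{2.3}$$

*Proof.* Let $D_*$ minimize $F$, and take $D'=D+t(D_*-D)$ with $t=1/\kappa$. The hypothesis and $s''\ge4$ give

$$\Gamma(Z)\ge t(F(D)-F_*)+t\big(2\alpha(1-t)-\beta/2\big)\|D-D_*\|_F^2 .$$

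The last term vanishes. □

We also need a spectral expression for the gap, which we state for $\alpha=1$. Let

$$g(y)=\frac1{1+e^y},\qquad\chi(f,y)=s(f)+fy+\ln(1+e^{-y}).$$

The function $\chi$ is convex in $f$, with minimum $0$ at $f=g(y)$. Moreover, $\partial_y\chi=f-g(y)$ and $0\le\partial_y^2\chi\le g(y)$. Hence

$$\begin{aligned}\chi(g(y_0),y)&\le\tfrac12\max\{g(y_0),g(y)\}(y-y_0)^2,\\ \chi(f,y)&\le\ln(1+e^{-y})\qquad\text{if }0\le f\le g(y).\end{aligned}\tag{2.4}$$

Let $(f_i,u_i)$ and $(\lambda_j,v_j)$ be complete orthonormal eigensystems of $D\in\mathcal D$ and of a Hermitian matrix $H$. The numbers $c_{ij}=|u_i^*v_j|^2$ form a doubly stochastic matrix. For every $\mu\in\mathbb R$,

$$\mathrm{tr}((H-\mu)D)+\mathrm{tr}\,s(D)+\mathrm{tr}\ln(I+e^{\mu-H})=\sum_{i,j}c_{ij}\chi(f_i,\lambda_j-\mu)\ge0.$$

Applying this identity to $D=ZZ^*$ and to $D'$, with $H=H(Z)$, yields

$$\Gamma(Z)\le\sum_{i,j}c_{ij}\chi(f_i,\lambda_j-\mu).\tag{2.5}$$

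## 3. A Safeguarded Proximal Gradient Method for EDFT.

An iteration of the NPG method solves

$$\min_{Z\in\mathcal B}\ \frac1{2\tau_k}\|Z-W^k\|_F^2+\alpha\,\mathrm{tr}\,s(ZZ^*),\qquad W^k=Z^k-\tau_k\nabla E(Z^k).$$

If $W^k=U\mathrm{Diag}(y)V^*$ is a thin SVD, a solution is given by [15, Lemma 3.1]

$$Z^{k+1}=U\mathrm{Diag}(z)V^*,\qquad z\in\mathop{\rm argmin}_{\|z\|^2=p_e,\ 0\le z\le1}\ \frac{\|z-y\|^2}{2\tau_k}+\alpha\sum_is(z_i^2).\tag{3.1}$$

Every such $z$ satisfies $0<z_i<1$ for all $i$ [15, Lemma 3.4]. The step is accepted if it passes the Zhang-Hager test [16]

$$\mathcal M(Z^{k+1})\le C_k-\frac\gamma2\|Z^{k+1}-Z^k\|_F^2,\qquad C_k=\frac{\sum_{j\le k}\eta^{k-j}\mathcal M(Z^j)}{\sum_{j\le k}\eta^{k-j}}.\tag{3.2}$$

> **Algorithm 1: The NPG method of [15] with safeguarded trial steps**
>
> Choose $Z^0\in\mathcal B$, $\gamma,\eta\in(0,1)$ and $0<\tau_{\min}\le\tau_{\max}$. For $k=0,1,\dots$:
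> 1. Choose a trial step $\tau_k\in[\tau_{\min},\tau_{\max}]$, for example by clipping a BB step.
> 2. Compute $Z^{k+1}$ from (3.1), backtracking on $\tau_k$ until (3.2) holds.

### 3.1. Assumptions and Basic Estimates.

Let $\mathcal L=\{Z\in\mathcal B:\mathcal M(Z)\le\mathcal M(Z^0)\}$. Adding $c\,\mathrm{tr}\,D$ to $\hat E$ and $c$ to $1/(2\tau_k)$ changes the subproblem only by a constant. We choose the origin of energy so that $H(Z)\succeq0$ on $\mathcal L$.

ASSUMPTION 3.1. *The gradient $\nabla E$ is $L$-Lipschitz on $\mathrm{conv}\,\mathcal B$. There are $\ell\ge1$ and $\theta\in(0,1]$ such that*

$$\big\|(H(Y)-H(Z))(I+H(Z)/\alpha)^{-1/4}\big\|_2\le\alpha\ell\,\|Y-Z\|_F^\theta\qquad\text{for all }Y,Z\in\mathcal L.\tag{3.3}$$

The first condition is Assumption 3.2 of [15]. For the model (2.1), both conditions hold, with $\theta=2/3$, whenever

$$\epsilon_{xc}(0)=\epsilon_{xc}'(0)=0,\qquad|\epsilon_{xc}'(a)-\epsilon_{xc}'(b)|\le C|a^{1/3}-b^{1/3}|.\tag{3.4}$$

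This includes Dirac exchange and the Perdew-Zunger formula with its two branches matched to first order; see the derivative bounds in [15, Lemma 3.3].

ASSUMPTION 3.2. *There is $w\ge10$ such that, for all $Z\in\mathcal L$,*

$$\lambda_{p_e+1}(H(Z))\le\alpha w,\qquad\ln\frac n{\alpha\tau_{\min}}\le w,\qquad\frac1{2\tau_{\max}}\ge\max\{L,\ \gamma,\ 4\|H(Z)\|_2,\ 8\alpha w\}.$$

This assumption restricts only the parameters of the algorithm. It holds for $\tau_{\min}=\tau_{\max}/2$ and any sufficiently small $\tau_{\max}$. Define

$$\mathcal E=\max\Big\{1,\frac{\mathcal M(Z^0)-F_*}\alpha\Big\},\qquad\Lambda(Z)=\min\Big\{\frac{x^*H(Z)x}\alpha:\|x\|=1,\ Z^*x=0\Big\},$$

with the convention $\Lambda(Z)=\infty$ if $p=n$. The letter $P$ denotes a quantity of the form $(w\ell\mathcal E\kappa)^{C(\theta)}$, whose exponent depends only on $\theta$ and may increase from line to line. We set $\kappa=1$ when (2.3) is not assumed.

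Both assumptions are in force throughout this section. Dividing the energy by $\alpha$ and multiplying the steps by $\alpha$, **we take $\alpha=1$ in all lemmas and proofs of this section.** Put

$$h_k=2\tau_k,\quad\sigma_k=1/h_k,\quad\sigma_{\min}=1/(2\tau_{\max}),\quad D_k=Z^k(Z^k)^*,\quad H_k=H(Z^k).$$

Then $\sigma_k\ge8w$ and $2n\sigma_k\le e^w$. When discussing a single step, we omit the index of $h_k$ and $\sigma_k$. We denote the eigenpairs of $D_{k+1}$ by $(f_i,u_i)$, where $1>f_1\ge\dots\ge f_p>0$ and $f_i=0$ for $i>p$.

LEMMA 3.3. *Every trial step is accepted, and $Z^k\in\mathcal L$ for all $k$. For each step there is $\mu_k\in\mathbb R$ such that $\xi_i=\mu_k-s'(f_i)$ and $K=\sum_{i\le p}\xi_iu_iu_i^*$ satisfy*

$$(\sigma-K)Z^{k+1}=(\sigma-H_k)Z^k,\tag{3.5}$$

$$\mu_k\ge-\ln n,\qquad-w\le\xi_i\le\sigma,\qquad f_p\ge e^{-\sigma}/(2n).\tag{3.6}$$

*With $R_k=(H_{k+1}-K)Z^{k+1}$, it holds that*

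$$\mathcal M(Z^k)-\mathcal M(Z^{k+1})\ge\frac\sigma2\|Z^{k+1}-Z^k\|_F^2\ge\frac h5\|R_k\|_F^2.\tag{3.7}$$

*Proof.* Comparing $Z^{k+1}$ with $Z^k$ in the subproblem and using the Lipschitz condition shows that $\mathcal M$ decreases by at least $(\sigma-L/2)\|Z^{k+1}-Z^k\|_F^2$. Since $\sigma\ge\max\{L,\gamma\}$, this proves the first assertion and the first inequality of (3.7).

The Lagrange condition of (3.1) reads $(\sigma-\xi_i)z_i=\sigma y_i$, which is (3.5). Hence $R_k=\sigma(Z^k-Z^{k+1})+H_{k+1}Z^{k+1}-H_kZ^k$ has norm at most $\frac32\sigma\|Z^{k+1}-Z^k\|_F$. This completes (3.7).

Since $y_i\ge0$, we have $\xi_i\le\sigma$. From $\|\sigma-H_k\|_2\le\sigma$ we obtain

$$f_i(\sigma-\xi_i)^2\le\sigma^2,\qquad\sum_{i\le p}f_i(\sigma-\xi_i)^2\le\sigma^2p_e.$$

The second inequality implies $\sum_if_i\xi_i\ge0$. Thus $p_e\mu_k\ge\sum_if_i\ln f_i\ge-p_e\ln n$, and $f_p=g(\xi_p-\mu_k)\ge e^{-\sigma}/(2n)$. If $\xi_i\le-1$, the first inequality gives $(1-f_i)/f_i\ge2h$. Hence $\xi_i\ge-\ln(n\sigma)\ge-w$. □

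We shall use the truncated multiplier $\nu_k=\min\{\mu_k,3w\}\in[-w,3w]$.

LEMMA 3.4. *Let $Y,Z\in\mathcal L$, $r\ge\ell\|Y-Z\|_F^\theta$, $B\ge0$, and $\omega=r(1+B)^{1/4}+r^2$. The following hold for every $b\le B$.*

1. *$(H(Y)-H(Z))^2\preceq\omega^2+\frac12(b-H(Z))^2$.*
2. *If $H(Y)\ge b$ on a subspace, then $H(Z)\ge b-\omega$ on that subspace.*

*Proof.* By (3.3), $(H(Y)-H(Z))^2\preceq r^2(I+H(Z))^{1/2}$. For $\lambda\ge0$,

$$r^2(1+\lambda)^{1/2}\le r^2(1+B)^{1/2}+r^2|\lambda-b|\le\omega^2+\tfrac12(\lambda-b)^2,$$

which proves statement 1. Let $x$ be a unit vector with $x^*H(Z)x\le b$. Jensen's inequality gives $\|(H(Y)-H(Z))x\|\le r(1+B)^{1/4}$, which proves statement 2. □

### 3.2. Lower Bounds for the Density Matrix.

The next lemma is the main tool. Its first statement controls the energy of the omitted states. The other two create and propagate a lower bound on the occupation of the states below a level $b$. Set

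$$t_0=\frac1{600w},\qquad t_1=e^{-7}t_0.$$

LEMMA 3.5. *Consider step $k$. Let $0\preceq G\preceq\sigma/4$, $|b|\le\sigma/2$ and $\omega\ge0$, and suppose that $(H_k-G)^2\preceq\omega^2+\frac12(b-G)^2$. Put $q=1/(\sigma-b)\in[2h/3,2h]$.*

1. *If $G\ge b$ on $\ker D_k$, then $G\ge b-2h\omega^2$ on $\ker D_{k+1}$.*
2. *If $G\ge b+1$ on $\ker D_{k+1}$, then $D_{k+1}\succeq t(b-G)$ for $0\le t\le e^{-2\sigma}$.*
3. *Suppose that $\omega\le1$ and $D_k\succeq t_0e^{-a}(b-G)$. If $a'\ge0$ and*
$$a-a'\le\min\{1,\ 2q(\nu_k-b+a')\},\tag{3.8}$$
*then $D_{k+1}\succeq t_0e^{-a'}(b-4h\omega^2-G)$.*

*Proof.* Let $X=b-G$, $\Theta=b-H_k$ and $M=q(\sigma-H_k)=I+q\Theta$. Since $X\Theta+\Theta X=X^2+\Theta^2-(H_k-G)^2$, we have

$$MXM=X+qX^2-q(H_k-G)^2+q\,\Theta(I+qX)\Theta.$$

The matrix $I+qX=q(\sigma-G)$ is positive semidefinite. Therefore

$$MXM\succeq X+\tfrac q2X^2-q\omega^2.\tag{3.9}$$

1) If $x\in\ker D_{k+1}$, then $Kx=0$, and (3.5) gives $Mx\in\ker D_k$. Hence $x^*MXMx\le0$, and (3.9) yields $x^*Xx\le2h\omega^2\|x\|^2$.

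2) Write $x=x_1+x_2$ with $x_1\in\mathrm{range}\,D_{k+1}$ and $x_2\in\ker D_{k+1}$. Then

$$x^*Xx\le b\|x_1\|^2+2\|G\|_2\|x_1\|\|x_2\|-\|x_2\|^2\le\sigma^2\|x_1\|^2,$$

while $x^*D_{k+1}x\ge f_p\|x_1\|^2$. Since $2n\sigma^2\le e^{2w}\le e^\sigma$, (3.6) gives $f_p\ge\sigma^2e^{-2\sigma}$, as required.

3) Put $t=t_0e^{-a}$ and $t'=t_0e^{-a'}$. We first claim that

$$\xi_i\ge\nu_k+a'-8wf_ie^{a'},\qquad i\le p.\tag{3.10}$$

If $f_i\le1/2$, then $\xi_i\ge\mu_k-\ln(2f_i)=\mu_k+a'-\ln(2f_ie^{a'})$, and (3.10) follows from $\ln y\le y$. If $f_i>1/2$, then $8wf_ie^{a'}\ge4w+a'$. The right side of (3.10) is then at most $-w$, and (3.6) applies.

Let $\varrho_i=q(\sigma-\xi_i)=1+q(b-\xi_i)$, which lies in $[0,3]$ by (3.6). From (3.10), (3.8) and $1-y\le e^{-y}$,

$$\varrho_i\le(t/t')^{1/2}+8wt_0\,qf_i/t'.$$

We have $\varrho_i^2-t/t'\le6(\varrho_i-(t/t')^{1/2})_+$, $t/t'\ge1/e$ and $48wt_0\le1/(4e)$. Hence

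$$\varrho_i^2\le\frac t{t'}\Big(1+\frac{qf_i}{4t'}\Big).$$

By (3.5), $MD_kM=\sum_{i\le p}f_i\varrho_i^2u_iu_i^*$. Combining the last inequality with $D_k\succeq tX$ and (3.9) gives

$$D_{k+1}+\frac q{4t'}D_{k+1}^2\succeq t'\Big(X+\frac q2X^2-q\omega^2\Big).$$

Let $\beta=4h\omega^2$ and $X'=X-\beta$. Since $q\beta\le1$ and $\beta/2\ge q\omega^2$,

$$X'+\tfrac q4X'^2\preceq X-\beta+\tfrac q2X^2+\tfrac q2\beta^2\preceq X+\tfrac q2X^2-q\omega^2.$$

We combine the last two inequalities, multiply by $q/t'$ and add $I$. The result is

$$\Big(I+\frac q{2t'}D_{k+1}\Big)^2\succeq\Big(I+\frac q2X'\Big)^2.$$

Monotonicity of the square root gives $I+\frac q{2t'}D_{k+1}\succeq|I+\frac q2X'|\succeq I+\frac q2X'$. Thus $D_{k+1}\succeq t'X'$. □

We next show that the residual controls the gap when weakly occupied states have high energy. The proof uses a residual estimate of Davis-Kahan type [7] at each level of occupation.

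LEMMA 3.6. *Consider step $k$. Let $(\lambda_j,v_j)$ be the eigenpairs of $H=H_{k+1}$, and let $\Pi_l$ be the orthogonal projector onto $\mathrm{span}\{u_i:f_i\le t_1e^{-l}\}$. Suppose that $\|R_k\|_F^2\le t_1$, that $B'\ge\nu_k$, and that*

$$H\ge\nu_k+l+1\ \text{ on }\mathrm{range}\,\Pi_l\qquad\text{for all integers }0\le l\le B'-\nu_k.\tag{3.11}$$

*Then $\mu_k\le3w$ and*

$$\Gamma(Z^{k+1})\le\frac6{t_1}\|R_k\|_F^2+\sum_{j:\lambda_j>B'-1}e^{3w-\lambda_j}.$$

*Proof.* We omit the index $k$. Let $r_i^2=\|(H-\xi_i)u_i\|^2=\sum_jc_{ij}(\lambda_j-\xi_i)^2$, so that $\|R\|_F^2=\sum_{i\le p}f_ir_i^2$. The eigenvalue equation gives

$$\Pi_l(H-\lambda_j)\Pi_lv_j=-\Pi_lH(I-\Pi_l)v_j.$$

For every $l$ in (3.11), it follows that

$$\sum_j(\nu+l+1-\lambda_j)_+^2\|\Pi_lv_j\|^2\le\|\Pi_lH(I-\Pi_l)\|_F^2\le\sum_{i:f_i>t_1e^{-l}}r_i^2.\tag{3.12}$$

1) Suppose that $\mu>3w$, so $\nu=3w$. For $j\le p_e+1$ we have $\lambda_j\le w$. For $p_e<i\le p$ we have $f_i\le p_e/(p_e+1)$, and hence $\xi_i\ge\mu-\ln p_e\ge2w$. We use (3.12) with $l=0$ for the indices with $f_i\le t_1$, and the definition of $r_i$ for the others. This gives

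$$\sum_{i>p_e}\ \sum_{j\le p_e+1}c_{ij}\le\frac{2\|R\|_F^2}{t_1w^2}<1.$$

The left side is at least $1$ because $(c_{ij})$ is doubly stochastic. Thus $\mu=\nu\le3w$.

2) Let $l_j=\max\{0,\lceil\lambda_j-\mu\rceil\}$ and $g_j=g(\lambda_j-\mu)$. Then $e^{-l_j}/2\le g_j\le e^{1-l_j}$. By (2.4), the pairs with $f_i>t_1e^{-l_j}$ contribute at most $\frac e{2t_1}\|R\|_F^2$ to (2.5).

The other pairs satisfy $f_i\le g_j$, so they contribute at most

$$\sum_j\ln(1+e^{\mu-\lambda_j})\|\Pi_{l_j}v_j\|^2.$$

If $l_j>B'-\mu$, then $\lambda_j>B'-1$, and the $j$th term is at most $e^{3w-\lambda_j}$. For the remaining $j$, we use

$$\ln(1+e^{\mu-\lambda_j})\le e^{1-l_j}(\mu+l_j+1-\lambda_j)^2.$$

By (3.12), their total contribution is at most

$$\sum_{l\ge0}e^{1-l}\sum_{i:f_i>t_1e^{-l}}r_i^2\le\frac{e}{1-e^{-1}}\cdot\frac{\|R\|_F^2}{t_1}.$$

Since $e/2+e/(1-e^{-1})<6$, the proof is complete. □

### 3.3. Convergence of the NPG Method.

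We divide the iterations into blocks. Let $T=150w$ and $k_0=0$, and let $k_{m+1}$ be the first index with $\sum_{k_m\le k<k_{m+1}}h_k\ge T$. This sum is at most $2T$, so a block has at most $T/\tau_{\min}$ steps. Define

$$\Delta_m=\mathcal M(Z^{k_m})-\mathcal M(Z^{k_{m+1}}),\qquad\Lambda_m=\Lambda(Z^{k_m}).$$

By (3.7) and the Cauchy-Schwarz inequality, $\|Z^k-Z^{k_m}\|_F^2\le4T\Delta_m$ for $k_m\le k\le k_{m+1}$. Lemma 3.4 therefore applies to these pairs, in either order, with

$$r=\ell(4T\Delta_m)^{\theta/2},\qquad\omega=r(1+B)^{1/4}+r^2.\tag{3.13}$$

LEMMA 3.7. *Let $0\le B\le\min\{\Lambda_m,\sigma_{\min}/2\}$. Then*

$$H_{k_m}\ge B-4T\omega^2\ \text{ on }\ker D_k,\qquad k_m<k\le k_{m+1}.\tag{3.14}$$

*If $p<n$, there is $P_0\le P$ such that, for all $m$,*

$$\sqrt{1+\Lambda_{m+1}}\ge\sqrt{1+\Lambda_m}-P_0\Delta_m^{\theta/2}.\tag{3.15}$$

*Proof.* For $p=n$, the kernels in (3.14) are trivial. Otherwise, apply statement 1 of Lemma 3.5 repeatedly with $G=H_{k_m}$, starting from $b=B$. If the level becomes negative, the claim follows from $G\succeq0$. This proves (3.14).

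For $p<n$ we may take $B=\Lambda_m$. Lemma 3.4 and (3.14) give

$$\Lambda_{m+1}\ge\Lambda_m-4T\omega^2-\omega\ge\Lambda_m-\delta\sqrt{1+\Lambda_m},\qquad\delta=(r+r^2)+4T(r+r^2)^2.$$

Hence $\sqrt{1+\Lambda_{m+1}}\ge\sqrt{1+\Lambda_m}-\delta$. Since $\Delta_m\le\mathcal E$, we have $\delta\le P\Delta_m^{\theta/2}$. □

A block with a small decrease of energy contains a nearly self-consistent iterate.

LEMMA 3.8. *There are $\Delta_*=1/P$ and an absolute constant $\bar C\ge1$ with the following property. If $\Delta_m\le\Delta_*$ and $\Lambda_m\ge4w$, then some $k$ with $k_m\le k<k_{m+1}$ satisfies*

$$\Gamma(Z^{k+1})\le\bar Cw^2\Delta_m+e^{5w-\Lambda_m}.$$

*Proof.* Write $\Delta=\Delta_m$ and $G=H_{k_m}$. With the convention $\ln(1/0)=\infty$, let

$$B=\min\{\Lambda_m,\ \sigma_{\min}/2,\ 5w+\ln(1/\Delta)\}\ge4w.$$

Since $\ln(1/\Delta)\le\Delta^{-\theta}/\theta$, (3.13) gives $\omega\le P\Delta^{\theta/4}$ for $\Delta\le1$. We can thus choose $\Delta_*=1/P$ so that

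$$8T\omega^2\le1,\qquad80w\Delta\le t_1.$$

1) *Choice of the iterate.* The multipliers may oscillate, so we select one that is not much larger than its recent predecessors. Call an index $k$ of the block *good* if $\|R_k\|_F^2\le80w\Delta$, and *bad* otherwise. By (3.7), $\sum_{k\text{ bad}}h_k\le1/(16w)$.

Let $S_k=\sum_{j=k_m}^kh_j$, and let $k_*$ minimize $\nu_k-S_k/36$ over the good indices. Write $\nu_*=\nu_{k_*}$, $S_*=S_{k_*}$ and $\zeta_k=(\nu_*-\nu_k)_+\le4w$. The last good index has $S_k\ge T-1$, and all $\nu_k$ lie in $[-w,3w]$. Minimality therefore gives

$$S_*\ge T-1-144w=6w-1,\qquad\zeta_k\le\frac{S_*-S_k}{36}\quad\text{for good }k\le k_*.\tag{3.16}$$

2) *A scalar recursion.* Define $d_{k_m+1}=2\sigma_{k_m}$ and

$$d_{k+1}=\min\Big\{2\sigma_k,\ \frac{d_k+4h_k\zeta_k}{1+h_k/2}\Big\},\qquad k_m<k\le k_*.$$

Since $(1+h_k/2)^{-1}\le e^{-h_k/3}$ and $2\sigma_{k_m}\le e^w$,

$$d_{k_*+1}\le e^{w-(S_*-1)/3}+\sum_{k_m<k\le k_*}4h_k\zeta_ke^{-(S_*-S_{k-1})/3}.$$

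By (3.16), the first term is at most $1$, and the good indices contribute at most $\frac19\int_0^\infty ye^{-y/3}dy=1$. The bad indices also contribute at most $1$. Hence $d_{k_*+1}\le3$.

3) *The matrix lower bounds.* Fix an integer $0\le l\le B-6-\nu_*$. Put

$$a_k=l+4+d_k,\qquad b_{k_m}=\nu_*+l+4,\qquad b_{k+1}=b_k-4h_k\omega^2.$$

Throughout the block, $\nu_*+l+3\le b_k\le B-2$, and in particular $|b_k|\le\sigma_{\min}/2$. By Lemma 3.4, Lemma 3.5 applies at all these levels. We prove by induction that

$$D_{k+1}\succeq t_0e^{-a_{k+1}}(b_{k+1}-G),\qquad k_m\le k\le k_*.\tag{3.17}$$

Suppose first that $d_{k+1}=2\sigma_k$, which includes the case $k=k_m$. By (3.14), $G\ge B-1\ge b_{k+1}+1$ on $\ker D_{k+1}$. Statement 2 of Lemma 3.5 gives (3.17).

Otherwise $d_{k+1}<2\sigma_k$, and

$$a_k-a_{k+1}=\tfrac12h_kd_{k+1}-4h_k\zeta_k\le1.$$

Moreover, $\nu_k-b_k+a_{k+1}\ge d_{k+1}-\zeta_k$ and $h_k/2\le2q\le4h_k$. Thus (3.8) holds, and statement 3 of Lemma 3.5 gives (3.17).

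4) *The gap.* At $k=k_*$, the coefficient in (3.17) is at least $t_1e^{-l}$. Testing (3.17) on $\mathrm{range}\,\Pi_l$ shows that $G\ge\nu_*+l+2$ there. By Lemma 3.4 and $\omega\le1$, condition (3.11) holds with $B'=B-6$. Since $k_*$ is good, Lemma 3.6 yields

$$\Gamma(Z^{k_*+1})\le\frac{480w}{t_1}\Delta+\sum_{j:\lambda_j>B-7}e^{3w-\lambda_j}.$$

If $B=\sigma_{\min}/2$, the sum is empty, because $\lambda_j\le\sigma_{\min}/4$ and $\sigma_{\min}\ge80$. Otherwise it is at most

$$ne^{3w+7-B}\le e^{5w-B}\le\Delta+e^{5w-\Lambda_m}.$$

As $1/t_1=600e^7w$, the assertion follows. □

We can now prove the main result, which is stated for general $\alpha$.

THEOREM 3.9. *Suppose that Assumptions 3.1 and 3.2 hold. Let $\{Z^k\}$ be generated by Algorithm 1, and let $\Lambda_0=\Lambda(Z^0)$. There are an absolute constant $c>0$ and $P=(w\ell\mathcal E\kappa)^{C(\theta)}$ for which the following statements hold.*

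1. *Let $0<\varepsilon\le1$ and $\Lambda_0\ge P/\varepsilon^2$, where $\kappa=1$ in $P$. Then $\Gamma(Z^k)\le\alpha\varepsilon$ for some $k\le P/(\alpha\tau_{\min}\varepsilon)$.*

2. *Suppose that (2.3) holds on $\mathcal L$ with some $\kappa\ge1$; if $\hat E$ is convex, this is true with $\kappa=1$. Then, for all $k\ge0$,*
$$\mathcal M(Z^k)-F_*\le\alpha\max\Big\{\exp\Big(P-\frac{c\,\alpha\tau_{\min}k}{\kappa w^3}\Big),\ \exp\Big(P\sqrt{1+\Lambda_0}-\Lambda_0\Big)\Big\}.\tag{3.18}$$
*If $p=n$, the second term is absent, and $\{Z^k\}$ converges R-linearly to a global minimizer.*

*Proof.* For $p=n$, all conditions on $\Lambda_m$ below hold automatically.

1) Let $\bar\Delta=\min\{\Delta_*,\varepsilon/(2\bar Cw^2)\}$. Since $\sum_m\Delta_m\le\mathcal E$, some $m<\lceil\mathcal E/\bar\Delta\rceil\le P/\varepsilon$ satisfies $\Delta_m\le\bar\Delta$. By (3.15),

$$\sqrt{1+\Lambda_m}\ge\sqrt{1+\Lambda_0}-P/\varepsilon.$$

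With a larger $P$ in the hypothesis, we obtain $\Lambda_m\ge5w+\ln(2/\varepsilon)$. Lemma 3.8 gives an iterate with $\Gamma\le\varepsilon$, whose index is at most $(m+1)T/\tau_{\min}$.

2) Let $\mathcal E_m=\mathcal M(Z^{k_m})-F_*$, and define

$$c_1=\frac1{2\kappa\bar Cw^2},\qquad c_2=\min\Big\{c_1,\frac{\Delta_*}{\mathcal E}\Big\},\qquad P_1=P_0\sum_{j\ge0}\Big(\frac{\mathcal E}{(1+c_2)^{j}}\Big)^{\theta/2}\le P.$$

Put

$$\underline\Lambda=\Lambda_0-2P_1\sqrt{1+\Lambda_0},\qquad\varphi=2\kappa e^{5w-\underline\Lambda},$$

with $\underline\Lambda=\infty$ and $\varphi=0$ if $p=n$. If $\underline\Lambda<4w$, the second term of (3.18) exceeds $\mathcal E$ for a suitable $P$, and there is nothing to prove. Assume that $\underline\Lambda\ge4w$.

Fix $m$ with $\mathcal E_m>\varphi$. We claim that every $j<m$ satisfies

$$\Delta_j>\Delta_*\qquad\text{or}\qquad\Delta_j\ge c_1\mathcal E_{j+1}.\tag{3.19}$$

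Suppose that this is known for all $i<j$. Either alternative implies $\mathcal E_{i+1}\le\mathcal E_i/(1+c_2)$, so $\Delta_i\le\mathcal E(1+c_2)^{-i}$ for $i<j$. By (3.15), $\sqrt{1+\Lambda_j}\ge\sqrt{1+\Lambda_0}-P_1$, and hence $\Lambda_j\ge\underline\Lambda$. If $\Delta_j\le\Delta_*$, then Lemma 3.8, (2.3) and monotonicity give

$$\mathcal E_{j+1}\le\kappa\bar Cw^2\Delta_j+\varphi/2.$$

Since $\mathcal E_{j+1}\ge\mathcal E_m>\varphi$, the second alternative of (3.19) follows. This proves the claim.

At most $\mathcal E/\Delta_*$ blocks satisfy the first alternative. Therefore, for every $m$,

$$\mathcal E_m\le\max\big\{\varphi,\ \mathcal E(1+c_1)^{\mathcal E/\Delta_*-m}\big\}\le\max\{\varphi,\ e^{P-c_1m/2}\}.$$

If $k_m\le k<k_{m+1}$, then $\mathcal M(Z^k)-F_*\le\mathcal E_m$ and $m\ge\tau_{\min}k/T-1$. This proves (3.18) with $c=1/(600\bar C)$.

For $p=n$, (3.7) and (3.18) bound $\|Z^{k+1}-Z^k\|_F$ by a geometric sequence. Hence $Z^k$ converges R-linearly, and its limit has energy $F_*$. □

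REMARK 3.10. *The upper safeguard is needed only during an initial phase. Suppose that it is imposed for the first $2k$ steps, after which the method of [15] continues with its usual BB steps. The reference values in (3.2) are nonincreasing and majorize the energies. Thus*

$$\mathcal M(Z^j)\le C_{2k}\le\mathcal M(Z^k)+\alpha\mathcal E\eta^k,\qquad j\ge2k.$$

*Under the hypothesis of statement 2, every accumulation point then satisfies the bound (3.18) for this $k$, up to the additional term $\alpha\mathcal E\eta^k$.*

## 4. Examples.

### 4.1. Planewave Discretizations.

We verify that the theorem applies with $p\ll n$. Fix a three-dimensional torus, and take as basis the $n$ planewaves below a kinetic energy cutoff. A matrix $Z$ represents a function $z$ with values in $\mathbb C^p$ and density $\rho=|z|^2$. Let

$$E(Z)=\frac12\int|\nabla z|^2+\int V_{ion}\,\rho+\frac12\int\rho\,(v_C*\rho)+\int\epsilon_{xc}(\rho).$$

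Here $V_{ion}$ is bounded, $v_C\in L^2$ is the periodic Coulomb kernel with mean zero, and $\epsilon_{xc}$ satisfies (3.4).

Let the columns of $Z^0$ be nonzero multiples of the $p$ lowest planewaves, with total kinetic energy bounded independently of $n$ and $p$. Occupations sufficiently close to $(1,\dots,1,0,\dots,0)$ have this property. The constants below depend on this bound, the torus, $V_{ion}$, $\epsilon_{xc}$, $p_e$ and $\alpha$, but not on $n$, $p$ or $\varepsilon$.

COROLLARY 4.1. *There are $c_0,C>0$ with the following property. Let $\tau_{\max}=2\tau_{\min}=c_0n^{-2/3}$, $J_n=C(1+\ln n)^C$ and $0<\varepsilon\le1$.*

1. *If $p\ge J_n\varepsilon^{-3}$, then $\Gamma(Z^k)\le\alpha\varepsilon$ for some $k\le J_nn^{2/3}/\varepsilon$.*
2. *If $\epsilon_{xc}=0$ and $p\ge J_n+C\ln^{3/2}(1/\varepsilon)$, then $\mathcal M(Z^k)-F_*\le\alpha\varepsilon$ for all $k\ge J_nn^{2/3}\ln(2/\varepsilon)$.*

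*Proof.* We write $\lesssim$ for an inequality up to a factor $C(1+\ln n)^C$. The Hartree energy is nonnegative, $\mathrm{tr}\,s(D)\ge-p_e(1+\ln n)$, and

$$\Big|\int\epsilon_{xc}(\rho)\Big|\le C\|z\|_{L^2}^{5/3}\|z\|_{L^6}\le C\|z\|_{H^1}.$$

These bounds hold for any number of columns. Since $\mathcal M(Z^0)\le C$, we obtain $\mathcal E\lesssim1$ and $\|z\|_{H^1}\lesssim1$ on $\mathcal L$.

Let $V_z=V_{ion}+v_C*\rho+\epsilon_{xc}'(\rho)$. On $\mathcal L$, interpolation between $L^2$ and $L^6$ gives $\|y-z\|_{L^4}\lesssim\|Y-Z\|_F^{1/4}$. Hence $\|V_z\|_{L^6}\lesssim1$ and

$$\|V_y-V_z\|_{L^6}\lesssim\|y-z\|_{L^4}+\|y-z\|_{L^4}^{2/3}\lesssim\|Y-Z\|_F^{1/6}.$$

The embedding $H^{1/2}\subset L^3$ gives

$$\|V\psi\|_{L^2}\le C\|V\|_{L^6}\|(1-\nabla^2)^{1/4}\psi\|_{L^2}.\tag{4.1}$$

After adding a constant $0\le c'\lesssim1$ to the Hamiltonian, we therefore have

$$-\tfrac14\nabla^2\preceq H(Z)\preceq-\nabla^2+2c'\qquad\text{on }\mathcal L.$$

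Together with (4.1) and monotonicity of the square root, this proves (3.3) with $\theta=1/6$ and $\ell\lesssim1$. It also gives

$$\lambda_{p_e+1}(H(Z))\lesssim1,\qquad\|H(Z)\|_2\le Cn^{2/3},\qquad\Lambda_0\ge p^{2/3}/C.$$

On $\mathrm{conv}\,\mathcal B$ we have $\|z\|_{L^\infty}\le Cn^{1/2}$. By (3.4), the map $z\mapsto\epsilon_{xc}'(|z|^2)z$ thus has Lipschitz constant $O(n^{1/3})$. The same bound holds for the Hartree term, since the Fourier coefficients of $v_C$ up to twice the cutoff wave number sum to $O(n^{1/3})$. Including the kinetic term, $L\le Cn^{2/3}$.

For small $c_0$, the steps corresponding to the shifted Hamiltonian lie in $[\tau_{\max}/4,\tau_{\max}]$, and Assumption 3.2 holds with $w\lesssim1$. Thus $P\lesssim1$, and statement 1 follows from Theorem 3.9. If $\epsilon_{xc}=0$, then $\hat E$ is convex. Statement 2 follows from (3.18), because $P\sqrt{1+\Lambda_0}\le\Lambda_0/2$ when $\Lambda_0\ge8P^2$. □

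### 4.2. Sharpness.

PROPOSITION 4.2. *Let $\hat E$ be convex, let $D_*$ minimize $F$, and put $H_*=\nabla\hat E(D_*)$. If $Z\in\mathcal B$ and $x$ is a unit vector with $Z^*x=0$, then*

$$\mathcal M(Z)-F_*\ge\frac\alpha{2n}\exp\Big(-\frac{x^*H_*x-\lambda_1(H_*)}\alpha\Big).$$

*Proof.* Take $\alpha=1$. Optimality gives $D_*=g(H_*-\mu_*)$ for some $\mu_*$, and $\mathrm{tr}\,D_*\ge1$ implies $\mu_*\ge\lambda_1(H_*)-\ln n$. Use the identity preceding (2.5) with $H=H_*$, choosing $x$ as one of the eigenvectors of $ZZ^*$. Convexity of $\hat E$ and Jensen's inequality give

$$\mathcal M(Z)-F_*\ge\sum_{i,j}c_{ij}\chi(f_i,\lambda_j-\mu_*)\ge\sum_j|v_j^*x|^2\ln(1+e^{\mu_*-\lambda_j})\ge\ln(1+e^{\mu_*-x^*H_*x}).$$

The claim follows from $\ln(1+y)\ge y/2$ on $[0,1]$. □

For $p<n$, we can always choose $x$ with $x^*H_*x\le\lambda_{p+1}(H_*)$. An exponentially small error is therefore unavoidable for any method with $p$ orbitals.

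The leading exponent in (3.18) is attained as well. Let $\hat E(D)=\mathrm{tr}(AD)$ with $A$ diagonal and $\lambda_1(A)=0$, and let the range of $Z^0$ be spanned by $p<n$ coordinate vectors. By (3.5), this range never changes. Hence $\mathcal M(Z^k)-F_*\ge\frac\alpha{2n}e^{-\Lambda_0}$ for all $k$.

EXAMPLE 4.3. *A single long step can pass (3.2) and invalidate (3.18).* Let $\alpha=p_e=1$, $p=2$, $n=3$, and $\hat E(D)=\mathrm{tr}(AD)$ with $A=\mathrm{Diag}(0,\lambda,e^{\lambda/8})$ and $\lambda$ large. Let the columns of $Z^0$ be

$$\sqrt{\tfrac{1-\delta^2}2}\,(1,1,0)^\top,\qquad\tfrac\delta{\sqrt{2+\delta^2}}\,(-1,1,\delta)^\top.$$

As $\delta\to0^+$, we have $\Lambda_0\to e^{\lambda/8}$ and $\mathcal M(Z^0)\to\lambda/2$.

Take $\tau_0=1/(2\lambda)$. Then $W^0$ has rank two, and its second row vanishes. Its singular values satisfy $y_1\to1/\sqrt2$ and $y_2\to0$, and its leading left singular vector tends to the first coordinate axis. The Lagrange condition gives $\xi_i=\lambda(1-y_i/z_i)$. Thus $\xi_1\le0.3\lambda$, and either $z_2\le10y_2$ or $\xi_2\ge0.9\lambda$. Since $\xi_2-\xi_1=2\ln(f_1/f_2)$, both cases give $f_2\le e^{-0.3\lambda}$ for small $\delta$. Hence $\mathcal M(Z^1)\le1$. As $\|Z^1-Z^0\|_F^2\le4$, the step passes (3.2).

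Continue with $\tau_k=e^{-\lambda/8}/8$. Apart from the size of the first step, all hypotheses hold with $w=\lambda$, $\ell=\theta=\kappa=1$ and $\mathcal E\le\lambda$. The second row of $Z^k$ remains zero, so Proposition 4.2 gives $\mathcal M(Z^k)-F_*\ge e^{-\lambda}/6$ for all $k\ge1$. For large $\lambda$, this exceeds the limit of the right side of (3.18).

## 5. Concluding remarks.

With safeguarded steps and initial orbitals whose complement has high energy, the NPG method approximately solves the untruncated EDFT equations, although it never diagonalizes the Hamiltonian. Under condition (2.3), it also approaches the global minimum linearly, up to a truncation error with the optimal leading exponent. For general nonconvex exchange-correlation functionals, we obtain approximate self-consistency and make no claim of global optimality.

The constants in the proof are large, and we do not claim that the factor $w^3$ or the degree of $P$ is optimal. The bounds describe scaling and do not give a practical rule for choosing $p$. Example 4.3 concerns arbitrary accepted steps, so it leaves open whether the particular long steps produced by the BB formulas admit a similar guarantee.
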